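# Refinement of maximum likelihood over separate families: inconsistent and non-Bayesian limits

Claude

*Autonomous unpublished manuscript*

Running title: Refinement over Separate Families

**Abstract**

Gibson and Hambly refine a system of inferences by taking a limit of stationary laws of data-augmentation chains. They argue that, in sufficiently regular one-parameter models, repeated refinement carries maximum likelihood to Bayesian inference with Hartigan's prior. We show that regularity does not suffice when the parameter set is disconnected. We study their operator $\Psi$ for normal models with identity covariance whose mean lies on finitely many disjoint smooth closed curves.

For one curve the expected conclusion holds. However, any curve can be supplemented by a second, arbitrarily short and arbitrarily distant, which receives probability one from the second refinement onwards, whatever the data. For two curves with a unique non-degenerate closest pair, we find the first refinement exactly and show that one curve is lost whenever two explicit exponents differ. Under a convexity condition both survive, and the limit is Bayesian with prior odds given by an infinite product in the curvatures. For three sufficiently small, mutually exterior circles in the plane with equal gaps, the refinements converge to a fixed point which is Bayesian if and only if two of the radii coincide.

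Keywords: generalised data augmentation, inconsistency, maximum likelihood prior, metastability, separate families.

## 1 Introduction

Let $Y_1,Y_2,\ldots$ be independent observations from $N(\theta,I_d)$, $d\ge2$, where $\theta$ is known to lie in a finite union $\mathcal K$ of disjoint curves. Throughout, a *curve* is a $C^\infty$ embedded closed curve in $\mathbb R^d$, and $ds$ is arc length. The curves are separate families of hypotheses in the sense of Cox [2]. A sample of size $n$ with mean $z$ has likelihood proportional to
$$L_{n,z}(\theta)=\exp(-n|z-\theta|^2/2).$$
Following Gibson and Hambly [5], a *system of inferences* assigns a probability measure on $\mathcal K$ to each sample. Our systems depend only on $(n,z)$, and we write $\Theta=\{p_{n,z}\}$. A system is *Bayesian* if $p_{n,z}$ is proportional to $L_{n,z}$ times a fixed measure. It is *consistent at* $\theta$ if, under sampling from $\theta$, it converges weakly in probability to $\delta_\theta$.

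Building on [6], Gibson and Hambly introduce operators $\Psi$ and $\Phi$ which replace a system by one that they regard as preferable. For a class of exponential families with mean in an interval, they show that iteration of $\Psi$ takes maximum likelihood to Bayesian inference with the maximum likelihood prior of Hartigan [7]; see [5, Theorem 3.4 and Corollary 3.5]. They reach the same conclusion for $\Phi$ in general one-parameter models, assuming certain local moment expansions [5, Theorem 5.4]. Their counter-example for maximum likelihood is the uniform distribution, whose likelihood is discontinuous. This suggests that regularity is what decides whether the construction succeeds.

Our models are compact, identifiable and smooth, with Fisher information one in arc length. The first two derivatives of the log-likelihood are uncorrelated, so Hartigan's equation says that the prior is a positive multiple of $ds$ on each curve. The models also fit the general framework of [5], which allows any $\mathcal K\subseteq\mathbb R$: one cuts the curves open and encodes the observations by a Borel bijection onto $\mathbb R$. Hartigan's equation leaves the relative weights of the curves undetermined, and one might hope that refinement supplies them.

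Our main result, Theorem 3.3, shows that it sometimes does, and that it can also remove an entire family. By Corollary 3.5, any curve $A$ can be paired with an arbitrarily short and distant curve $B$ so that two applications of $\Psi$ turn maximum likelihood into a system which is certain that $\theta\in B$, for all data. A consistent estimator is thereby refined into a system that is inconsistent at every point of $A$. The cause is that the first refinement squares likelihood ratios along a curve but leaves them unsquared across a gap. This mismatch displaces the boundary between the families, and the next refinement is exponentially sensitive to the displacement. Theorem 5.1 shows that with three families the limit need not be Bayesian for any prior.

The closest earlier work is [5], from which we take the diffusion scaling and the exponents $\gamma_k$ below. Chains that alternate simulation with maximisation, or with sampling from a power of the posterior, also occur in iterated learning [8]. Yano [9] studies estimators built from invariant measures of data-dependent diffusions on connected manifolds, where a non-gradient drift can prevent a posterior representation. Here the drift on each curve is a gradient, and the failures come from rare jumps between curves. We treat these by reducing to a finite chain, in the manner of Freidlin and Wentzell [4]. The jump probabilities are testing errors of the kind studied by Chernoff [1] and Efron and Truax [3]. To obtain their leading constants we need a local limit theorem for the stationary laws, on the scale of a single step.

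Section 2 sets up the operator. Section 3 gives the results for two families, and Section 4 proves the main theorem. Section 5 treats three circles and Section 6 discusses the scope of the results. The local limit theorem is proved in the appendix.

## 2 Refinement on a union of curves

Fix a system $\Theta=\{p_{n,z}\}$, measurable in $z$, and an observed sample of size $n$ with mean $x$. Write $L=L_{n,x}$, regarded as a function on $\mathbb R^d$. For $m\ge1$ put $N=n+m$. From the state $\theta$, the data-augmentation chain simulates $m$ further observations and forms the pooled mean
$$Z=\theta+\frac nN(x-\theta)+\frac{\sqrt m}{N}\,\xi,\qquad \xi\sim N(0,I_d).\tag{1}$$
It then draws its next state from $p_{N,Z}$. Completing the square, we find that $Z$ has density
$$k_N(\theta,z)=\Big(\frac{N^2}{2\pi m}\Big)^{d/2}e^{-N|z-\theta|^2/2}\,\frac{L(z)^{N/m}}{L(\theta)}.\tag{2}$$
Since $\mathcal K$ is compact, the transition kernel dominates the non-zero measure $\int\inf_\theta k_N(\theta,z)\,p_{N,z}\,dz$. By Doeblin's theorem the chain converges from every initial law to a unique stationary law $\Pi_N$, which dominates the same measure. The refinement $\Theta\Psi$ of [5] assigns to $(n,x)$ the weak limit of $\Pi_N$ as $N\to\infty$, when this exists.

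For a component $C$ of $\mathcal K$ and $1\le\gamma<\infty$, let $\mu^\gamma_{C,n,z}$ be the probability measure on $C$ proportional to $L_{n,z}^\gamma\,ds$. For $\gamma=\infty$ let it be the point mass at a measurably chosen nearest point of $C$ to $z$. A system has *type* $\gamma$ if
$$p_{n,z}=\sum_C q_C(n,z)\,\mu^\gamma_{C,n,z}$$
for some probabilities $q_C(n,z)$. The system $\Theta_0$ of maximum likelihood estimators has type $\infty$. We write
$$\Theta_k=\Theta_0\Psi^k,\qquad \gamma^*=\frac{2}{1+1/\gamma},\qquad \gamma_k=\frac1{1-2^{-k}},$$
so that $\gamma_0=\infty$, $\gamma_1=2$ and $\gamma_{k+1}=\gamma_k^*$.

The connected case behaves as [5] leads one to expect. It follows by induction from Lemma 4.1 below, with exit probability zero.

**Proposition 2.1.** *If $\mathcal K$ is a single curve, then for $k\ge1$ the system $\Theta_k$ exists and has densities proportional to $L_{n,z}^{\gamma_k}$. Its limit is Bayesian with prior $ds$.*

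## 3 Two families and their fixed points

Let $A$ and $B$ be disjoint curves with a unique closest pair $a\in A$, $b\in B$. Let $z_0$ be the midpoint of this pair and $2h=|a-b|$. Take orthonormal coordinates $z=(u,t)\in\mathbb R\times\mathbb R^{d-1}$ centred at $z_0$, with $a=(-h,0)$ and $b=(h,0)$. The unit tangents $e_A,e_B$ at $a,b$ lie in the hyperplane $u=0$.

Let $\kappa_A$ be the component of the curvature vector of $A$ at $a$ in the direction $a-b$, and define $\kappa_B$ symmetrically. Thus $\kappa_C>0$ when $C$ bends away from the gap. For $C=A,B$ put
$$J_C=1+h\kappa_C,\qquad H_C=I_{d-1}-J_C^{-1}e_Ce_C^T,\qquad D_C(z)=\tfrac12\operatorname{dist}(z,C)^2 .$$
Minimality of $|a-b|$ gives $1+2h\kappa_C\ge0$, so $J_C\ge\frac12$. The matrix $H_C$ has eigenvalue $h\kappa_C/J_C$ along $e_C$, and its other eigenvalues equal one.

**Assumption 3.1.** *The closest pair is unique, and $H=H_A+H_B$ is positive definite.*

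The point $a$ is the only nearest point of $A$ to $z_0$, and $J_A$ is the second derivative of $\frac12|z_0-\theta|^2$ along $A$ at $a$. The same holds for $B$. By the implicit function theorem $D_A$ and $D_B$ are smooth near $z_0$, with
$$D_A=\tfrac12h^2+hu+\tfrac12t^TH_At+o(|u|+|t|^2),\qquad D_B=\tfrac12h^2-hu+\tfrac12t^TH_Bt+o(|u|+|t|^2).\tag{3}$$

**Remark 3.2.** The condition on $H$ says that $(a,b)$ is a non-degenerate minimum of the squared distance on $A\times B$. To see this, minimise $|z-\theta|^2+|z-\theta'|^2$ first over $z$, or first over $(\theta,\theta')\in A\times B$, and compare Schur complements.

For $1\le\gamma\le2$ and weights $w_A,w_B\ge0$, not both zero, let $\Theta(\gamma;w_A,w_B)$ be the system of type $\gamma$ with $q_C=W_C/(W_A+W_B)$, where
$$W_A=w_AL_{n,z}(a)^{1-\gamma}\int_AL_{n,z}^\gamma\,ds,\qquad W_B=w_BL_{n,z}(b)^{1-\gamma}\int_BL_{n,z}^\gamma\,ds.\tag{4}$$
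For $\gamma=1$ this is the Bayesian system with prior $w_C\,ds$ on $C$. Define
$$T_\gamma=\gamma(D_A-D_B)-2(\gamma-1)hu,\qquad I_{A,\gamma}=D_A+(T_\gamma)_-,\qquad I_{B,\gamma}=D_B+(T_\gamma)_+,$$
where $T_\pm=\max(\pm T,0)$. Uniformly on bounded sets, $N^{-1}\log\int_CL^\gamma_{N,z}ds\to-\gamma D_C(z)$; for the lower bound, integrate over an arc of length $1/N$ about a nearest point. Hence, for positive weights,
$$q_B(N,z)=e^{-N(T_\gamma(z))_-+o(N)},\qquad q_A(N,z)=e^{-N(T_\gamma(z))_++o(N)},\tag{5}$$
uniformly on bounded sets. So $I_{C,\gamma}(z)$ is the exponential cost of leaving $C$ by way of the pooled mean $z$. We call
$$E_A=\min_zI_{A,2}(z),\qquad E_B=\min_zI_{B,2}(z)$$
the *escape exponents*. Evaluation at $z_0$ shows that both lie in $[0,h^2/2]$.

**Theorem 3.3.** *Let $\mathcal K=A\cup B$ satisfy Assumption 3.1.*

*(i) The first refinement is $\Theta_1=\Theta(2;J_A^{1/2},J_B^{1/2})$.*

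*(ii) If $E_A<E_B$, then $\Theta_k=\Theta(\gamma_k;0,1)$ for all $k\ge2$. These systems, and their limit $\Theta(1;0,1)$, give $A$ probability zero for every sample.*

*(iii) If $\kappa_A,\kappa_B>0$ and $z_0$ is the only minimiser of each of $I_{A,2}$ and $I_{B,2}$, then $\Theta_k=\Theta(\gamma_k;w_{A,k},w_{B,k})$ for all $k\ge1$, where*
$$w_{C,k}^2=J_C\prod_{j=0}^{k-2}\det\big(I_{d-1}-2^{-j}H^{-1}H_C\big).\tag{6}$$
*The limit is Bayesian, with prior $w_{C,\infty}\,ds$ on $C$, and both weights are positive.*

We prove this in Section 4. To check its hypotheses we use a local form of the costs. Put
$$\chi=2hu+\tfrac\gamma2t^T(H_A-H_B)t,\qquad M_A=(2-\gamma)H_A+\gamma H_B,\qquad M_B=(2-\gamma)H_B+\gamma H_A .$$
By (3), with errors $o(|\chi|+|t|^2)$ as $z\to z_0$,
$$T_\gamma\simeq\chi,\qquad D_A\simeq\tfrac12h^2+\tfrac12\chi+\tfrac14t^TM_At,\qquad I_{A,\gamma}\simeq\tfrac12h^2+\tfrac12|\chi|+\tfrac14t^TM_At.\tag{7}$$
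Note also that $I_{A,1}=I_{B,1}=\max(D_A,D_B)$. By uniqueness of the closest pair,
$$\max(D_A(z),D_B(z))>h^2/2\qquad(z\ne z_0).\tag{8}$$

Call $A$ *one-sided* if $A\subset\{u\le-h\}$, and call $B$ one-sided if $B\subset\{u\ge h\}$.

**Corollary 3.4.** *Suppose that Assumption 3.1 holds. If both curves are one-sided and $\kappa_A,\kappa_B>0$, then case (iii) applies. If $A$ is one-sided and $\kappa_B<0$, then case (ii) applies.*

*Proof.* Suppose that $B$ is one-sided. We show that $I_{A,2}(z)>h^2/2$ for $z\neq z_0$. We may assume $D_A(z)\le h^2/2$, so that $2D_B(z)>h^2$ by (8). If $u\ge0$, this gives $2D_B+2hu>h^2$. If $u<0$, then $2D_B+2hu\ge(h-u)^2+2hu>h^2$. In either case
$$I_{A,2}\ge D_A-T_2=2D_B+2hu-D_A>h^2/2 .$$
Symmetrically, if $A$ is one-sided then $z_0$ is the only minimiser of $I_{B,2}$, and $E_B=h^2/2$. This proves the first assertion.

For $\gamma=2$ we have $M_A=2H_B$. If $\kappa_B<0$, take $\chi=0$ and $t$ a small multiple of $e_B$ in (7). This gives $E_A<h^2/2$, and the second assertion follows. □

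**Corollary 3.5.** *Let $A$ be any curve and $\delta>0$. There is a curve $B$, of length less than $\delta$ and at distance greater than $1/\delta$ from $A$, such that on $\mathcal K=A\cup B$ all the $\Theta_k$ exist and, for $k\ge2$, give $B$ probability one for every sample.*

*Proof.* Let $a$ be a point of $A$ farthest from the origin of $\mathbb R^d$. Choose $2h>1/\delta$ and put $b=a+2ha/|a|$. Take a short arc through $b$ of a circle with centre $-b$ and radius $2|b|$. Apart from $b$, it lies in $\{|z|>|b|\}$. Close it up within that region to form a curve $B$ of length less than $\delta$.

Since $A\subset\{|z|\le|a|\}$, the pair $(a,b)$ is the unique closest pair, $A$ is one-sided, and $\kappa_A\ge1/|a|$. Also $\kappa_B=-1/(2|b|)$. The least eigenvalue of $H$ is therefore at least
$$\frac h{|a|+h}-\frac h{2|b|-h}>0 .$$
Corollary 3.4 now applies. □

The hypotheses checked in this proof persist under $C^2$-small perturbations of both curves. Indeed the closest pair is unique and non-degenerate, as is the maximum of $u$ on $A$, and the inequality $\kappa_B<0$ is strict.

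**Example 3.6.** Let $A,B$ be mutually exterior circles in the plane, with radii $r_A,r_B$. Then $H_C=h/(r_C+h)$ and case (iii) applies. The limiting prior has density
$$w_{A,\infty}=\Big\{\Big(1+\frac h{r_A}\Big)\prod_{j\ge0}\Big(1-2^{-j}\frac{r_B+h}{r_A+r_B+2h}\Big)\Big\}^{1/2}$$
on $A$, and the symmetric expression on $B$.

**Example 3.7.** Let the circle $A$ lie inside the circle $B$, with a different centre. Then $2h<r_B-r_A$, so $H=h/(r_A+h)-h/(r_B-h)>0$. Case (ii) applies, and the inner circle is always lost.

Even the first refinement can be inconsistent. Give $A$ centre $(0,0)$ and radius $2$, and $B$ centre $(-\frac12,0)$ and radius $\frac72$. At the point $\theta=(-2,0)$ of $A$ we find $T_2(\theta)=\frac12$. Under sampling from $\theta$, (5) shows that $\Theta_1$ almost surely gives the correct circle probability $e^{-n/2+o(n)}$.

**Remark 3.8.**

1. The weights in (iii) degenerate at the threshold found in Corollary 3.4. With $h$, $\kappa_A>0$ and the tangents fixed, the factor $j=0$ in (6) makes $w_{A,\infty}/w_{B,\infty}$ of order $\kappa_B^{1/2}$ as $\kappa_B\downarrow0$.

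2. No fixed penalty on $B$ prevents the loss of $A$. Suppose that the initial estimator maximises $\alpha_CL_{n,z}(\theta)$ over $C$ and $\theta\in C$, for constants $\alpha_C>0$. The proof below shows that the weights in (i) become $\alpha_CJ_C^{1/2}$ and that (ii) is unchanged.

## 4 Proof of Theorem 3.3

We first give two auxiliary results, valid for any number of curves. Fix $(n,x)$ and a system of type $\gamma$. When $\Pi_N(C)>0$, write $\Pi_N^C=\Pi_N(\cdot\mid C)$ and
$$r_N(C,C')=\int\mathbb E_\theta\,q_{C'}(N,Z)\,\Pi^C_N(d\theta),\qquad r_N(C)=\sum_{C'\ne C}r_N(C,C').$$
When all the curves have positive mass, stationarity gives
$$\Pi_N(C)\,r_N(C)=\sum_{C'\ne C}\Pi_N(C')\,r_N(C',C).\tag{9}$$
Let $\rho_C=L^{\gamma^*}/\int_CL^{\gamma^*}ds$, and identify $C$ with a circle by arc length.

**Lemma 4.1.** *Suppose that $\Pi_N(C)>0$ and $Nr_N(C)\to0$ along a sequence $N\to\infty$. Along that sequence:*

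*(a) $\Pi_N^C$ converges weakly to $\rho_C\,ds$;*

*(b) arcs of length $N^{-1/2}$ have $\Pi^C_N$-mass $O(N^{-1/2})$, uniformly;*

*(c) if $s_N\to s_0$ and $\varphi$ is continuous with compact support in $\mathbb R$, then*
$$\sqrt N\int\varphi\big(\sqrt N(s-s_N)\big)\,\Pi_N^C(ds)\to\rho_C(s_0)\int\varphi(v)\,dv .$$

The proof is in the appendix. Parts (b) and (c) are needed because the crossings that dominate start within $O(N^{-1/2})$ of the closest pair.

For systems of type $\infty$, we read $T_\gamma$, $I_{C,\gamma}$, $\chi$ and $M_C$ with $\gamma=1$.

**Proposition 4.2.** *Let $A,B$ be components of $\mathcal K$ satisfying Assumption 3.1. Consider a system of type $\gamma\in[1,2]\cup\{\infty\}$ for which $M_A$ is positive definite and the following hold.*

*(C1) The conclusions of Lemma 4.1 hold for $A$.*

*(C2) For each neighbourhood $U$ of $z_0$ there is $c>0$ such that, for large $N$, $e^{-ND_A(z)}q_B(N,z)\le e^{-N(h^2/2+c)}$ for all $z\notin U$.*

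*(C3) If $\gamma=\infty$, then $q_B=1\{\omega e^{NT_1}>1\}$ almost everywhere near $z_0$, for a constant $\omega>0$. If $\gamma<\infty$, then $q_B=(1+o(1))W_B/(W_A+W_B)$ uniformly near $z_0$, for some positive weights in (4); in this case put $\omega=(w_B/w_A)(J_A/J_B)^{1/2}$.*

*Then*
$$r_N(A,B)\sim c_*\,\frac{e^{-Nh^2/2}}{hN}\cdot\frac{L(z_0)}{L(a)^{1-\gamma^*}\int_AL^{\gamma^*}ds}\cdot\Big(\frac{\omega}{J_A\det M_A}\Big)^{1/2},\tag{10}$$
*where $c_*>0$ depends only on $d$ and on whether $\gamma$ is finite.*

*Proof.* By (2),
$$r_N(A,B)=\Big(\frac{N^2}{2\pi m}\Big)^{d/2}N^{-1/2}\int e^{-ND_A(z)}q_B(N,z)\,L(z)^{N/m}\,G_N(z)\,dz,$$
where
$$G_N(z)=\sqrt N\int e^{-N(|z-\theta|^2/2-D_A(z))}L(\theta)^{-1}\,\Pi_N^A(d\theta).$$
Everywhere $G_N=O(\sqrt N)$, and $L^{N/m}\le L$, which is integrable. By (C2), the complement of any fixed neighbourhood $U$ of $z_0$ therefore contributes exponentially less than the right side of (10).

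Take $U$ small. For $z\in U$, the function $\frac12|z-\theta|^2-D_A(z)$ on $A$ has a unique zero $s(z)$. It is bounded below by $c\,|s-s(z)|^2$ and equals $\frac12J_A(z)(s-s(z))^2+O(|s-s(z)|^3)$. Here $s(z)$ and $J_A(z)$ are continuous, and $J_A(z_0)=J_A$. By Lemma 4.1(b), $G_N$ is uniformly bounded on $U$. By (b) and (c),
$$G_N(z_N)\to(2\pi/J_A)^{1/2}\rho_A(a)/L(a)\qquad\text{whenever }z_N\to z_0 .$$

For $\gamma<\infty$, Laplace's method on both curves gives $W_B/W_A=\omega_N(z)e^{NT_\gamma(z)}$ on $U$, where $\omega_N$ is uniformly bounded and $\omega_N(z_N)\to\omega$ when $z_N\to z_0$. So in both cases of (C3), $q_B=O(e^{-N(T_\gamma)_-})$ on $U$.

Now substitute $X=N\chi$ and $\tau=\sqrt N\,t$, so that $dz=(2h)^{-1}N^{-(d+1)/2}dX\,d\tau$. By (7) and the positivity of $M_A$, if $U$ is small enough then
$$e^{-N(D_A-h^2/2)}q_B=O\big(e^{-c(|X|+|\tau|^2)}\big)\quad\text{on }U.$$
For almost every $(X,\tau)$ the left side converges to $e^{-X/2-\tau^TM_A\tau/4}Q(\omega e^X)$. Here $Q(y)=y/(1+y)$ if $\gamma<\infty$, and $Q(y)=1\{y>1\}$ if $\gamma=\infty$. The integral over $X$ is $\pi\sqrt\omega$ or $2\sqrt\omega$ respectively, and the integral over $\tau$ is $(4\pi)^{(d-1)/2}(\det M_A)^{-1/2}$. Dominated convergence gives (10). □

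For the rest of this section $\mathcal K=A\cup B$. Suppose that the upper bounds in (5) hold. Use them on the bounded set $\{D_A\le h^2\}$, and use $q_B\le1$ elsewhere. Then (2) gives
$$\sup_{\theta\in A}\mathbb E_\theta\,q_B(N,Z)\le\exp\{-N\min_z I_{A,\gamma}(z)+o(N)\}.\tag{11}$$
If $z_0$ is the only minimiser of $I_{A,\gamma}$, the same splitting gives (C2), and (11) and Lemma 4.1 give (C1). These statements also hold with $A$ and $B$ exchanged, which replaces $\omega$ by $1/\omega$.

When Proposition 4.2 applies in both directions, (9) gives $\Pi_N(B)/\Pi_N(A)=r_N(A,B)/r_N(B,A)$. By (10) and Lemma 4.1(a), the refinement then exists and equals $\Theta(\gamma^*;w_A^*,w_B^*)$, where
$$\frac{w_B^*}{w_A^*}=\omega\Big(\frac{J_B\det M_B}{J_A\det M_A}\Big)^{1/2}.\tag{12}$$

### 4.1 The case $k=1$

For $\Theta_0$, and for the penalised estimators of Remark 3.8, condition (C3) holds with $\omega=\alpha_B/\alpha_A$. The upper bounds in (5) hold with $T_1$. By (8), $z_0$ is the only minimiser of $I_{A,1}$ and $I_{B,1}$. Finally $M_A=M_B=H$ is positive definite. Thus (12) gives $w_C^*\propto\alpha_CJ_C^{1/2}$, and taking $\alpha_A=\alpha_B$ proves (i).

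### 4.2 The inductive step

Assume the hypotheses of (iii) and let $1\le\gamma\le2$. Both $H_A$ and $H_B$ are positive definite, hence so are $M_A$ and $M_B$.

We check that $z_0$ is the only minimiser of $I_{A,\gamma}=\max(D_A,D_A-T_\gamma)$. Let $z\ne z_0$ satisfy $D_A(z)\le h^2/2$. Then $D_A-T_1>h^2/2$ by (8), and $D_A-T_2>h^2/2$ by hypothesis. Since $T_\gamma=(2-\gamma)T_1+(\gamma-1)T_2$, also $D_A-T_\gamma>h^2/2$. The argument for $B$ is the same.

Thus (12) applies, and for positive weights it reads
$$\Theta(\gamma;w_A,w_B)\Psi=\Theta\big(\gamma^*;\,w_A\sqrt{\det M_A},\,w_B\sqrt{\det M_B}\big).$$
For $\gamma=\gamma_k$ we have $M_C=\gamma_k(H-2^{1-k}H_C)$. Dropping factors common to both curves gives (6) by induction. The eigenvalues of $H^{-1}H_C$ lie in $(0,1)$, so the product converges to a positive limit. Since $\gamma_k\to1$, the densities converge uniformly for each sample. This proves (iii).

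### 4.3 The loss of a family

Suppose that $E_A<E_B$, and apply $\Psi$ to $\Theta(2;w_A,w_B)$ with any positive weights. By (11) with the curves exchanged,
$$r_N(B,A)\le e^{-NE_B+o(N)}.$$
As $E_B>0$, Lemma 4.1 applies to $B$.

Suppose that $\Pi_N(A)$ is bounded away from zero along a subsequence. By (9), along that subsequence
$$r_N(A,B)\le e^{-NE_B+o(N)}.\tag{13}$$
So Lemma 4.1 also applies to $A$, and $\Pi_N^A$ converges to a law with positive density.

Let $z_*$ minimise $I_{A,2}$, let $\theta_*$ be a nearest point of $A$ to $z_*$, and let $0<\delta<E_B-E_A$. By (2), (5) and continuity,
$$k_N(\theta,z)\,q_B(N,z)\ge e^{-N(E_A+\delta)}$$
for large $N$ and all $(\theta,z)$ in a fixed neighbourhood of $(\theta_*,z_*)$. Integrating gives $r_N(A,B)\ge c\,e^{-N(E_A+\delta)}$, which contradicts (13).

Hence $\Pi_N(A)\to0$ and $\Theta_2=\Theta(\gamma_2;0,1)$. At each later step $\Pi_N(B)=1$ and $r_N(B)=0$, so Lemma 4.1(a) gives (ii) by induction. □

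## 5 A non-Bayesian fixed point

The limit in Theorem 3.3(ii) is Bayesian, although its prior vanishes on one family. With three families even this can fail.

**Theorem 5.1.** *There is $r_0>0$ with the following property. Let $\mathcal K$ consist of three mutually exterior circles $C_1,C_2,C_3$ in the plane, with radii $r_1,r_2,r_3<r_0$ and with the distance between each two circles equal to $2$. Then every $\Theta_k$ exists, and $\Theta_k$ converges to a fixed point $\Theta_\infty$ of $\Psi$. This fixed point is Bayesian if and only if two of the radii are equal. If the radii are distinct, there is no sample size at which it agrees with the posteriors of a prior.*

*Proof.* Let $a_{ij}$ be the point of $C_i$ closest to $C_j$, and $z_{ij}=(a_{ij}+a_{ji})/2$. For each pair of circles $h=1$, and
$$J_i=1+1/r_i,\qquad H_i=1/(1+r_i),\qquad M_{ij}=(2-\gamma)H_i+\gamma H_j .$$
Given $\gamma\in[1,2]$ and positive numbers $w=(w_{ij})_{i\ne j}$, define
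$$R_{ij}(n,z)=\frac{L_{n,z}(z_{ij})}{w_{ij}L_{n,z}(a_{ij})^{1-\gamma}\int_{C_i}L_{n,z}^\gamma\,ds}.$$
Let $\Theta(\gamma;w)$ be the system of type $\gamma$ in which $(q_1,q_2,q_3)$ is stationary for the three-state chain with these rates. Explicitly, for $\{i,j,l\}=\{1,2,3\}$,
$$q_i\propto R_{ji}(R_{li}+R_{lj})+R_{jl}R_{li}.\tag{14}$$

*Step 1: Proposition 4.2 applies to each ordered pair.* Let $r=\max r_i$. The circles lie within $O(r)$ of the vertices $v_i$ of an equilateral triangle of side $2$, whose sides have midpoints $v_{ij}$. For small $r$, condition (C2) is automatic at distance more than $2$ from this triangle. Uniformly on the remaining set,
$$N^{-1}\log R_{ij}(N,z)=\tfrac12|z-v_i|^2-\tfrac12|z-v_{ij}|^2+O(r)+o(1),\tag{15}$$
and the constant in $O(r)$ does not depend on $\gamma$ or $w$.

At $z=v_{ij}$ the main term of (15) is $\frac12$ for $R_{ij},R_{ji}$, it is $0$ for $R_{il},R_{jl}$, and it is $1$ for $R_{li},R_{lj}$. Among the three expressions (14), the terms $R_{ji}(R_{li}+R_{lj})$ and $R_{ij}(R_{li}+R_{lj})$ therefore have exponent $\frac32$, and all others have exponent at most $1$. So there is a disc $U_0$ about $v_{ij}$, of fixed radius, on which, for small $r$,
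$$q_j=(1+o(1))\,\frac{R_{ij}}{R_{ij}+R_{ji}}$$
uniformly. This is (C3) for $A=C_i$, $B=C_j$, with weights $w_{ij},w_{ji}$. It also gives (C2) inside $U_0$, by (5), Corollary 3.4 and Section 4.2.

Outside $U_0$, (14) and (15) give
$$q_j/q_i=e^{N(O(r)+o(1))}L_{N,z}(v_j)/L_{N,z}(v_i).$$
As $q_j\le\min(1,q_j/q_i)$, it follows that
$$-N^{-1}\log\big(e^{-ND_{C_i}}q_j\big)\ge\tfrac12\max(|z-v_i|^2,|z-v_j|^2)-O(r)-o(1).$$
The maximum is at least $1+|z-v_{ij}|^2$, so (C2) holds for small $r$. The threshold $r_0$ is independent of $\gamma$ and $w$.

For $\Theta_0$, condition (C3) holds with $\omega=1$, because near $z_{ij}$ the third circle is the most distant. Condition (C2) follows from (8) and $q_j\le1\{D_{C_j}\le D_{C_i}\}$.

In both cases, (2), (C2) and $D_{C_i}(z_{ij})>0$ show that all exit probabilities are exponentially small. Lemma 4.1 gives (C1).

*Step 2: the orbit.* The gaps are equal, so the six rates (10) share the factor $c_*e^{-N/2}/N$, which cancels from (9). Hence $\Theta_1=\Theta(2;w^{(1)})$ with $w^{(1)}_{ij}=\{J_i(H_i+H_j)\}^{1/2}$, and
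$$\Theta(\gamma;w)\Psi=\Theta(\gamma^*;w^*),\qquad w^*_{ij}=(J_iJ_j)^{1/4}\big(M_{ij}\,w_{ij}/w_{ji}\big)^{1/2}.\tag{16}$$
In particular,
$$w^*_{ij}w^*_{ji}=(J_iJ_jM_{ij}M_{ji})^{1/2},\qquad \frac{w^*_{ij}}{w^*_{ji}}=\frac{w_{ij}}{w_{ji}}\Big(\frac{M_{ij}}{M_{ji}}\Big)^{1/2}.$$
Now $M_{ij}=H_i+H_j-(\gamma-1)(H_i-H_j)$ and $\gamma_k-1=1/(2^k-1)$. So along the orbit these products and ratios converge to positive limits, and the weights converge to a positive array $w$ with
$$\log\frac{w_{ij}}{w_{ji}}=\frac12\log\frac{J_i}{J_j}-\Gamma\Big(\log\frac{H_i}{H_j}\Big),\qquad \Gamma(y)=\sum_{k\ge1}\operatorname{artanh}\frac{\tanh(y/2)}{2^k-1}.\tag{17}$$
Thus $\Theta_k\to\Theta_\infty=\Theta(1;w)$. The map $(\gamma,w)\mapsto(\gamma^*,w^*)$ in (16) is continuous, so $\Theta_\infty\Psi=\Theta_\infty$.

*Step 3: when the limit is Bayesian.* Fix $n$ and write $F_{ij}(z)=L_{n,z}(z_{ij})$. By (14), the density of $\Theta_\infty$ on $C_i$ is proportional to $P_i(z)L_{n,z}(\theta)$, with the same normalisation for all $i$, where
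$$P_i=\frac{F_{ij}F_{il}}{w_{ji}w_{li}}+\frac{F_{ij}F_{jl}}{w_{ji}w_{lj}}+\frac{F_{il}F_{jl}}{w_{jl}w_{li}} .$$
These measures are the posteriors of a single prior exactly when the ratios $P_i/P_j$ do not depend on $z$. By continuity, it makes no difference if a null set of $z$ is excepted.

The three products of $F$'s are Gaussian functions of $z$ with distinct centres, so they are linearly independent. Comparing coefficients shows that $P_i/P_j$ is constant if and only if
$$w_{12}w_{23}w_{31}=w_{21}w_{32}w_{13}.\tag{18}$$
Order the circles so that $y=\log(H_1/H_2)$ and $y'=\log(H_2/H_3)$ are non-negative. As $\Gamma$ is odd, (17) turns (18) into $\Gamma(y+y')=\Gamma(y)+\Gamma(y')$.

For $0<\beta\le1$, the derivative of $\operatorname{artanh}(\beta\tanh(y/2))$ is
$$\frac\beta2\cdot\frac{1-\tanh^2(y/2)}{1-\beta^2\tanh^2(y/2)} .$$
This is constant if $\beta=1$ and strictly decreasing on $[0,\infty)$ otherwise. Hence $\Gamma$ is strictly concave on $[0,\infty)$, with $\Gamma(0)=0$. So (18) holds exactly when $y=0$ or $y'=0$, that is, when two radii are equal. □

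## 6 Discussion

Proposition 2.1 and Corollary 3.5 concern models that satisfy the same local regularity conditions. A general theorem that $\Psi$ carries maximum likelihood to Bayesian inference with Hartigan's prior therefore needs a global hypothesis, such as connectedness. Without one, preferability in the sense of [5] does not preserve consistency, and the limiting fixed point need not be Bayesian.

The examples also separate the two operators of [5]. Under $\Phi$ the chain is run for a number of steps proportional to $m$ before $m\to\infty$. By (11), started at the maximum likelihood estimate, it then changes curve with probability tending to zero. Thus any limit defining $\Theta_0\Phi$ is carried by one curve, whereas $\Theta_0\Psi$ charges both under Assumption 3.1. Our results do not contradict the theorems of [5] for parameters in an interval.

We have treated only normal models on closed curves. Theorem 3.3 leaves the orbit after $\Theta_1$ undetermined when $E_A=E_B$ and the hypotheses of (iii) fail. Theorem 5.1 uses the exact equality of the gaps, while the inconsistency in Corollary 3.5 is stable under perturbation.

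## A Proof of Lemma 4.1

Let $\zeta:\mathbb R/\lambda\mathbb Z\to C$ be the arc-length parametrisation. Put $\epsilon=N^{-1/2}$, $\ell=\log L\circ\zeta$, $\sigma^2=1+1/\gamma$ and $\rho=\rho_C$, so that $\ell'=\frac12\sigma^2\rho'/\rho$. Generate $Z$ from $\theta=\zeta(s)$, and let $\zeta(s+\Delta)$ be a draw from $\mu^\gamma_{C,N,Z}$. The representative $\Delta\in\mathbb R$ is chosen below.

*Step 1: the increments.* We show that, uniformly in $s$,
$$\mathbb E_s\Delta=\epsilon^2\ell'(s)+O(\epsilon^3),\qquad \mathbb E_s\Delta^4=O(\epsilon^4),\qquad \Delta/\epsilon\Rightarrow N(0,\sigma^2).\tag{19}$$
The event $|\xi|>\epsilon^{-1/2}$ has probability smaller than any power of $\epsilon$. On it we choose $|\Delta|\le\lambda/2$, so it can be ignored. Off it, (1) gives
$$v:=Z-\zeta(s)=\epsilon\xi+\epsilon^2n(x-\zeta(s))+O(\epsilon^3|\xi|)=O(\epsilon^{1/2}),$$
and $Z$ has a unique nearest point $\zeta(\hat s)$ on $C$. Expanding the equation $(Z-\zeta(\hat s))\cdot\zeta'(\hat s)=0$ yields
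$$\hat s-s=v\cdot\zeta'(s)+(v\cdot\zeta'(s))(v\cdot\zeta''(s))+O(|v|^3).$$
Since $\zeta'\perp\zeta''$, the quadratic term has mean $O(\epsilon^3)$. Thus $\hat s-s$ satisfies (19) with $\sigma^2=1$, which settles the case $\gamma=\infty$.

For $\gamma<\infty$ take $\Delta=\hat s-s+\eta$. Given $Z$, the variable $\eta\in[-\lambda/2,\lambda/2]$ has density proportional to $e^{-\gamma\psi(\eta)/\epsilon^2}$, where
$$\psi(\eta)=\tfrac12|\zeta(\hat s+\eta)-\zeta(\hat s)|^2-(Z-\zeta(\hat s))\cdot(\zeta(\hat s+\eta)-\zeta(\hat s)).$$
The vector $Z-\zeta(\hat s)$ is normal to $C$ and has length at most $|v|$. As $C$ is embedded, there are $c,c'>0$ such that, for small $\epsilon$,
$$c\eta^2\le\psi(\eta)\le c'\eta^2,\qquad \psi(\eta)=\tfrac12\eta^2+O(|v|\eta^2+\eta^4),\qquad \psi(\eta)-\psi(-\eta)=O(|v||\eta|^3+\eta^4).$$
By the first two estimates, the conditional law of $\eta/\epsilon$ has bounded moments and converges to $N(0,1/\gamma)$, uniformly in $Z$. Pairing $\eta$ with $-\eta$ and using the third estimate gives $\mathbb E(\eta\mid Z)=O(|v|\epsilon^2+\epsilon^3)$. Since $\mathbb E|v|=O(\epsilon)$, (19) follows.

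*Step 2: weak convergence.* For bounded $f$ on $C$, write $\mu f=\int f\,d\mu^\gamma_{C,N,Z}$. Stationarity gives
$$\int_C(\mathbb E_\theta\,\mu f-f)\,d\Pi_N=\int_C\mathbb E_\theta[(1-q_C)\mu f]\,d\Pi_N-\int_{\mathcal K\setminus C}\mathbb E_\theta[q_C\,\mu f]\,d\Pi_N .$$
For $f=1$, both integrals on the right equal $\Pi_N(C)r_N(C)$. Therefore
$$\Big|\int\mathbb E_s[f(s+\Delta)-f(s)]\,\Pi_N^C(ds)\Big|\le2\|f\|_\infty r_N(C)=o(\epsilon^2)\|f\|_\infty.\tag{20}$$
By (19) and Taylor's theorem, every weak limit point of $\Pi_N^C$ integrates $(\rho f')'/\rho$ to zero for all smooth $f$. Every smooth function with zero mean under $\rho$ has this form. This proves (a).

*Step 3: a test function with a corner.* We use a discrete analogue of Tanaka's formula. For $y$ on the circle define $f_y$ by $f_y(y)=0$ and
$$f_y'(s)=\frac{\rho(y)}{\rho(s)}\Big(c_y-\int_y^s\rho\Big),\qquad y\le s<y+\lambda,$$
where $c_y\in(0,1)$ makes $f_y$ periodic. Away from $y$ we have $(\rho f_y')'/\rho=-\rho(y)$, and at $y$ the derivative jumps by $+1$. The function and its first three one-sided derivatives are bounded uniformly in $y$.

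Write $s=y+\delta$ with $|\delta|\le\lambda/2$. Using right derivatives,
$$f_y(s+\Delta)-f_y(s)=f_y'(s)\Delta+\tfrac12f_y''(s)\Delta^2+S+O\big(|\Delta|^3+\Delta^21\{|\Delta|\ge|\delta|\}\big),$$
where $S=(\delta+\Delta)_-$ if $\delta\ge0$ and $S=(\delta+\Delta)_+$ if $\delta<0$. By (19), the error term has expectation $O(\epsilon^3+\epsilon^2\min(1,\epsilon^2/\delta^2))$. Its integral against $\Pi_N^C$ is $o(\epsilon^2)$ uniformly in $y$, because the limit in (a) has no atoms. Put $g_N(s,y)=\epsilon^{-1}\mathbb E_sS$. Then (19) and (20) give
$$\epsilon^{-1}\int g_N(s,y)\,\Pi_N^C(ds)\to\tfrac12\sigma^2\rho(y)\quad\text{uniformly in }y.\tag{21}$$

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and $g(v)=\int(w-|v|)_+\phi_\sigma(w)\,dw$. By (19),
$$0\le g_N(s,y)\le c'(1+|\delta/\epsilon|)^{-3},$$
and $g_N(s,y)-g(\delta/\epsilon)\to0$ uniformly when $\delta/\epsilon$ is bounded. Since $g$ is continuous and positive, (21) proves (b).

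*Step 4: the local limit.* Consider the images of $\epsilon^{-1}\Pi_N^C$ under $s\mapsto(s-s_N)/\epsilon$. By (b), they give uniformly bounded mass to unit intervals. Let $\nu$ be a vague limit point. Taking $y=s_N+\epsilon v$ in (21) shows that
$$\nu*g(v)=\tfrac12\sigma^2\rho(s_0)\qquad\text{for all }v\in\mathbb R.$$
As distributions, $g''=\phi_\sigma-\delta_0$. Hence $\nu=\nu*\phi_\sigma$, and by iteration $\nu=\nu*\phi_{\sigma\sqrt j}$ for every $j\ge1$. The density on the right has derivative $O(j^{-1/2})$, so $\nu$ has constant density. Since $\int g=\sigma^2/2$, that constant is $\rho(s_0)$. This proves (c). □
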